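# Noise Sensitivity of Diffusion Models: A PCA Criterion for Morphing on Data from Lipschitz Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A morph of two images is made by interpolating their latents and decoding the result. We determine when this works for diffusion models with exact scores, on data produced by a bounded Lipschitz generator with $n$ Gaussian inputs. We normalize the total variance to one and assume that the Lipschitz constant is $O(n^{-1/2})$, the smallest possible order. Interpolating the generator's own latents then always gives morphs that are correlated with their parents. We prove that the probability flow ODE and the diffusion SDE, run to a signal-to-noise ratio much larger than $n$, share this property if and only if the top $n$ principal components explain a non-vanishing share of the variance. Otherwise, resampling any fixed fraction of the latent decorrelates every uniformly Lipschitz embedding of the output. For whitened data in this class, the failure occurs exactly when $n$ is negligible compared with the ambient dimension. In the failure regime, the adjoint gradients of the ODE for a random linear loss diverge in mean square and decorrelate between correlated seeds. The proofs rest on two inequalities that hold for all bounded data and involve no Lipschitz constant of the score.

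## 1 Introduction

Guided generation treats the noise of a diffusion model as a latent code that can be edited. The simplest edit is interpolation [3]. It underlies diffusion-based face morphing [2], where the goal is one image that a recognition system accepts as either of two people. Blasingame and Liu [1] start from such a morph and improve it with gradients from the continuous adjoint equations. Their baselines include morphs made in the latent space of a GAN [5].

Interpolation relies on correlated latents giving related outputs. For a well-conditioned generator this follows from its Lipschitz bound. A diffusion model offers no such guarantee. Once the score is exact, the map from noise to data is dictated by the data distribution, and no design freedom remains.

This raises a basic question. Suppose that the data can be produced by a well-conditioned generator, so that a good latent space exists. Does the diffusion model for the same data have one? We show that principal component analysis (PCA) decides the answer.

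### 1.1 Contributions

First, for arbitrary bounded data, we bound the similarity between a morph and its parent by an exponential moment of the inner product of two *independent* data points (Theorems 2.1 and 3.1). For the SDE we also bound their mutual information.

Next, we prove the PCA criterion for bounded generators with $n$ Gaussian inputs and Lipschitz constant $O(n^{-1/2})$ (Theorems 2.2 and 3.2). The bounds are explicit and do not depend on the ambient dimension. They give data distributions on which the generator morphs well and neither exact diffusion sampler does.

Lastly, we draw consequences in the same setting for adjoint gradients (Corollary 2.3) and for face recognition (Corollaries 5.1 and 5.2).

### 1.2 Diffusion Models

Throughout, $X\sim p$ is a bounded random vector in $\mathbb R^d$ with
$$\mathbb EX=0,\qquad \mathbb E|X|^2=1,$$
and $\Sigma$ is its covariance. No constant in our theorems depends on the radius of the support. The letter $B$ denotes a standard Gaussian vector.

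Let $x=\alpha X+\sigma B$ be the noised sample, with $B$ independent of $X$. We use the signal-to-noise ratio (SNR) $t=\alpha^2/\sigma^2$ as time. Define the posterior and the denoiser by
$$p_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\,p(dx),\qquad D_t(y)=\int x\,p_{t,y}(dx).$$

**Probability flow ODE.** In the variables $Z_s=x/\sigma$ and $s=\sqrt t$, the ODE of [4] reads
$$\frac{dZ_s}{ds}=D_{s^2}(sZ_s),\qquad Z_0\sim\mathcal N(0,I).\tag{1.1}$$
Its latent is the seed $Z_0$, and $Z_s$ has the law of $sX+B$. We put $Y_t=\sqrt t\,Z_{\sqrt t}$.

**Diffusion SDE.** In the variable $Y_t=\alpha x/\sigma^2$, the reverse SDE is the stochastic localization process [7, 8]
$$dY_t=D_t(Y_t)\,dt+dW_t,\qquad Y_0=0.\tag{1.2}$$
Its latent is the Brownian path $W$.

For both samplers, $Y_t$ has the law of $tX+\sqrt tB$. The output at terminal SNR $T$ is the denoised state $m_T=D_T(Y_T)$. For a bounded feature $f:\mathbb R^d\to\mathbb R^D$ we write $f_T=\int f\,dp_{T,Y_T}$.

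## 2 Morphing with Diffusion ODEs

**Problem statement.** Let $\xi^a,\xi^b$ be the independent latents of two parents. The morph has latent
$$\xi'=\rho\,\xi^a+\sqrt{1-\rho^2}\,\xi^b.\tag{2.1}$$
This is the variance-preserving form of spherical interpolation, and $\rho=1/\sqrt2$ treats the parents equally. A prime marks quantities computed from $\xi'$. For a vector-valued function $h$ of the latent, its *noise stability* is
$$\operatorname{Stab}_\rho(h)=\mathbb E\langle h(\xi^a),h(\xi')\rangle-|\mathbb Eh|^2.$$
We ask when
$$S_T(\rho):=\operatorname{Stab}_\rho(m_T)=\mathbb E\langle m_T,m_T'\rangle$$
stays away from zero, and what happens to other embeddings of the output when it does not.

### 2.1 A Bound for Arbitrary Bounded Data

Let $\tilde X$ be an independent copy of $X$. For a bounded feature with $\mathbb Ef(X)=0$, set
$$\Lambda_f(\beta)=\log\mathbb E\,e^{\beta\langle f(X),f(\tilde X)\rangle},$$
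and write $\Lambda$ when $f(X)=X$. These functions are nonnegative and nondecreasing for $\beta\ge0$.

**Theorem 2.1.** *For the ODE (1.1), every such $f$, all $T,\lambda>0$ and all $0<\rho<1/2$,*
$$\lambda\operatorname{Stab}_\rho(f_T)\le\Lambda(6\rho T)+\Lambda_f(4\lambda).\tag{2.2}$$

The proof is in Appendix A. The left side concerns two coupled nonlinear trajectories, while the right side involves only independent data points. The SNR enters through the product $\rho T$, so the bound can be useful for large $T$ when $\rho$ is small.

### 2.2 Data from a Lipschitz Generator

**Assumption G.** $X=G(v)$, where $v\sim\mathcal N(0,I_n)$ and $G:\mathbb R^n\to\mathbb R^d$ is bounded and $L$-Lipschitz.

Under this assumption, define
$$K=nL^2,\qquad \varepsilon=\text{the sum of the }\min(n,d)\text{ largest eigenvalues of }\Sigma.$$
The Gaussian Poincaré inequality gives $K\ge1$, so $K$ measures how far $L$ is from its smallest possible order. The number $\varepsilon\in(0,1]$ is the share of the variance explained by PCA with $n$ components.

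**Theorem 2.2 (PCA criterion).** *Under Assumption G, the following hold for the ODE (1.1) and every $\rho\in(0,1)$.*

*(a) The generator is noise stable: $\operatorname{Stab}_\rho(G)\ge\rho^K$.*

*(b) If $T\ge n/K$, then*
$$S_T(\rho)\ge\frac{\rho\,\varepsilon^2}{256K}.$$

*(c) Let $\tau\ge1$ and $T\ge\tau n/K$. For every $D$ and every 1-Lipschitz $F:\mathbb R^d\to\mathbb R^D$,*
$$0\le\operatorname{Stab}_\rho\big(F(m_T)\big)\le16\,\varepsilon^{a/2}+\frac{12K}{\sqrt\tau},\qquad a=\min\Big\{1,\frac{\log(1/\rho)}{\log(12\tau)}\Big\}.\tag{2.3}$$

*Consequently, along any sequence of such distributions with $K$ bounded and $T/n\to\infty$, and for each fixed $\rho\in(0,1)$,*
$$S_T(\rho)\to0\quad\Longleftrightarrow\quad\varepsilon\to0.$$
*In that case $\operatorname{Stab}_\rho(F(m_T))\to0$ uniformly over 1-Lipschitz $F$.*

The proof is in Appendices C and D. The last conclusion holds however close the fixed $\rho$ is to one.

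**Remark 2.1.** For whitened data, $\Sigma=I/d$ and $\varepsilon=\min(1,n/d)$. With $K$ bounded and $T/n\to\infty$, diffusion morphing therefore fails exactly when $n=o(d)$.

**Remark 2.2.** Both cases occur. Let $u=v/\max(|v|,\sqrt n)$, a $1/\sqrt n$-Lipschitz function of $v$. After centering and normalization, the data $u$ have $K=1+o(1)$ and $\varepsilon=1$.

The data $uu^\top$, with the Frobenius norm, have $K\le4+o(1)$ and $\varepsilon=O(1/n)$. Indeed, their total variance tends to one, and their variance along the identity matrix is at most $1/n$. By rotation invariance, their covariance is scalar on the $n(n+1)/2-1$ traceless symmetric directions.

### 2.3 Adjoint Gradients

Take the guidance function $\mathcal L(x)=\langle g,x\rangle$, where $g\sim\mathcal N(0,I_d)$ is independent of the seeds. Let $\mathbf a=\nabla_{Z_0}\mathcal L(m_T)$ be the gradient that an adjoint solver approximates. Let $\mathbf a'$ be the gradient of the same loss at the morph's seed.

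**Corollary 2.3.** *Under Assumption G, suppose that $K$ is bounded, $T/n\to\infty$ and $\varepsilon\to0$. Then for every fixed $\rho\in(0,1)$,*
$$\mathbb E|\mathbf a|^2\to\infty,\qquad\mathbb E\langle\mathbf a,\mathbf a'\rangle\to0.$$
*The gradient of the same loss through the generator has mean square at most $K$.*

This concerns the exact gradient, so it is not an effect of discretization. The proof is in Appendix E.

## 3 Morphing with Diffusion SDEs

For the SDE we apply (2.1) to the Brownian paths. Using the injected noise as a latent follows CycleDiffusion [6], on which the SDE variant in [1] builds.

To discuss exact samples, let the morph use the interpolated noise up to SNR $T$ and fresh noise afterwards. Call the limiting outputs of the parent and the morph $X$ and $X'$. Each has law $p$. Given the two paths up to time $T$, they are independent with laws $p_{T,Y_T}$ and $p_{T,Y'_T}$.

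**Theorem 3.1.** *For the SDE (1.2) with any bounded data, all $T>0$ and all $0<\rho\le1$, the mutual information satisfies*
$$I(X;X')\le\rho T\,S_T(\rho)\le\Lambda(2\rho T).\tag{3.1}$$
*Moreover, (2.2) holds.*

Thus the ordinary inner product controls all the information that a morph retains about its parent. The proof is in Appendix B.

**Theorem 3.2.** *Under Assumption G, all conclusions of Theorem 2.2 hold for the SDE (1.2), with the same constants.*

## 4 Related Work

**Regularity of diffusion maps.** Lipschitz bounds for the ODE and SDE maps, which imply noise stability, are known under log-concavity and related conditions [12, 13, 14]. Lower bounds on the derivatives of every generator are known for multimodal or heavy-tailed targets [15, 16]. Sarkar [17] computes the amplification of errors at boundaries between modes. In our setting a well-conditioned generator exists, so the obstruction belongs to the diffusion map. It also affects typical latents. Irregular interpolation in trained models was observed in [18].

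**Noise sensitivity and chaos.** Benjamini, Kalai and Schramm [9] showed that the noise sensitivity of a monotone Boolean function is decided by its linear part. Our criterion is similar in spirit. Chatterjee [10] proved disorder chaos in spin glasses by treating weakly correlated copies first and then interpolating in the correlation. We borrow that strategy. The new steps are (2.2) and (3.1), which apply to diffusion samplers, and their evaluation in terms of PCA.

El Alaoui, Montanari and Sellke [11] study the stability of stochastic localization when the *target* is perturbed. Montanari and Vu [19] study diffusions whose denoiser is computationally limited. Here the target is fixed, the denoiser is exact, and only the sampler's own noise changes.

## 5 Application to Face Morphing

A recognition system usually compares two images by the inner product of their normalized embeddings.

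**Corollary 5.1.** *Under Assumption G, suppose that $K$ is bounded, $T/n\to\infty$ and $\varepsilon\to0$, and fix $\rho\in(0,1)$. Let the embeddings $F$ take values in a unit ball and have bounded Lipschitz constants. For either sampler and every continuous $\varphi:[-1,1]\to\mathbb R$,*
$$\mathbb E\varphi\big(\langle F(m_T),F(m_T')\rangle\big)-\mathbb E\varphi\big(\langle F(m_T),F(\tilde m_T)\rangle\big)\to0,$$
*where $\tilde m_T$ is an independent output.*

Asymptotically, the morph scores against its parent as a stranger would. For the SDE we can also treat matchers with no regularity. A *matcher* is a measurable set $\mathcal M$ of accepted pairs, and its false match rate is $(p\otimes p)(\mathcal M)$.

**Corollary 5.2.** *Under Assumption G, suppose that $K$ is bounded, $n\to\infty$ and $\varepsilon\to0$. Let $\rho=1/\sqrt2$.*

*(a) For some $c>0$, there are matchers with false match rate at most $e^{-cn}$ that accept the generator's morph against both parents with probability tending to one.*

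*(b) Let $X'$ be the SDE morph of Section 3, with $n\le T=O(n)$. For each fixed $c>0$, every matcher with false match rate at most $e^{-cn}$ accepts $(X,X')$ with probability tending to zero.*

At such false match rates, the morph match rate used in [1] can therefore tend to one for the generator and to zero for the diffusion model. Both morphs are exact samples from the same distribution. The proofs are in Appendix E.

## 6 Conclusion

For data from a bounded, well-conditioned generator, interpolation in an exact diffusion model preserves similarity precisely when PCA at the generator's latent dimension captures a non-vanishing share of the variance. The existence of a good nonlinear latent space is not enough.

**Limitations.** We treat exact unconditional scores in continuous time, started at zero SNR. The criterion assumes that $K$ is bounded, and we do not know whether this can be dropped for whitened data. We do not claim that the rate in (2.3) is sharp. The information bound is proved only for the SDE. Aligned face images have strong leading principal components, so we expect them to lie on the stable side of the criterion. Our results do not cover morphs that also interpolate a semantic code or optimize the latent, as in [1, 2].

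**Broader Impact.** Morphing is an attack on identity verification. The negative results concern interpolation alone and are not a security guarantee against optimized attacks.

## References

[1] Z. W. Blasingame and C. Liu. AdjointDEIS: Efficient gradients for diffusion models. NeurIPS, 2024. arXiv:2405.15020.

[2] Z. W. Blasingame and C. Liu. Leveraging diffusion for strong and high quality face morphing attacks. IEEE T-BIOM, 2024.

[3] J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. ICLR, 2021.

[4] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[5] H. Zhang et al. MIPGAN: Generating strong and high quality morphing attacks using identity prior driven GAN. IEEE T-BIOM, 2021.

[6] C. H. Wu and F. De la Torre. A latent space of stochastic diffusion models for zero-shot image editing and guidance. ICCV, 2023.

[7] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

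[8] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[9] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.

[10] S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

[11] A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.

[12] Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.

[13] D. Mikulincer and Y. Shenfeld. The Brownian transport map. Probab. Theory Related Fields, 2024.

[14] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.

[15] A. Salmona, V. De Bortoli, J. Delon and A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.

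[16] E. Tam, Q. Liu, B. Engelhardt and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.

[17] K. Sarkar. Score shocks: The Burgers equation structure of diffusion generative models. arXiv:2604.07404.

[18] J. Guo et al. Smooth Diffusion: Crafting smooth latent spaces in diffusion models. CVPR, 2024.

[19] A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028.

[20] S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.

[21] S. Aida, T. Masuda and I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. J. Funct. Anal., 1994.

[22] R. Vitale. Some comparisons for Gaussian processes. Proc. Amer. Math. Soc., 2000.

---

**Organization of the appendix.** Appendices A and B prove the inequalities for general bounded data. Appendix C gives two estimates for Lipschitz generators. Appendix D proves the criterion for both samplers, and Appendix E proves the corollaries.

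## A Proof of Theorem 2.1

We represent the correlated seeds as independent seeds reweighted by a kernel. We then move this kernel from time zero to the terminal time, where its expectation is explicit.

Let $Z_s$ and $\tilde Z_s$ be *independent* solutions of (1.1), and write $\mu_s=m_{s^2}$ for the velocity. Let $\gamma$ denote the standard Gaussian measure. For $0<r<1$, let $M_r$ be the Mehler kernel, the density of an $r$-correlated Gaussian pair $(U,\tilde U)$ with respect to $\gamma\otimes\gamma$. For a bounded vector-valued function $\theta$ of the trajectory, define
$$Q_s(r;\theta)=\log\mathbb E\big[M_r(Z_s,\tilde Z_s)\,e^{\langle\theta,\tilde\theta\rangle}\big].$$

For fixed vectors $a,\tilde a$ and independent $B,\tilde B$, exponential tilting of $(U,\tilde U)$ gives, for every $\varphi\ge0$,
$$\mathbb E\big[(M_r\varphi)(a+B,\tilde a+\tilde B)\big]=e^{r\langle a,\tilde a\rangle}\,\mathbb E\varphi(a+r\tilde a+U,\ \tilde a+ra+\tilde U).\tag{A.1}$$
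In particular, every $Q_s(r;\theta)$ is finite.

### A.1 Three Lemmas

**Lemma A.1 (Equal times).** *For every bounded feature $f$,*
$$Q_s(r;f_{s^2})\le\log\mathbb E\exp\big(rs^2\langle X,\tilde X\rangle+\langle f(X),f(\tilde X)\rangle\big).$$

*Proof.* The left side depends only on the law of $Z_s$. We may therefore take $Z_s=sX+B$, so that $f_{s^2}=\mathbb E[f(X)\mid Z_s]$, and likewise for the copy. Apply Jensen's inequality conditionally on $(Z_s,\tilde Z_s)$, and then (A.1) with $\varphi=1$. ∎

**Lemma A.2 (Changing the time).** *Let $0<r<r'<1$, define $b$ by $1/b=1/r-1/r'$, and let $\Delta=Z_{s'}-Z_s$. Then*
$$Q_s(r;\theta)\le Q_{s'}\big(r';(\theta,\sqrt b\,\Delta)\big).$$

*Proof.* The increment $\Delta$ is bounded because the velocity is. Let $g_1,g_2,g_3$ be independent standard Gaussian vectors, independent of the trajectory, and set
$$N=\big(\sqrt r\,Z_s+\sqrt{1-r}\,g_1,\ \theta+g_2\big).$$
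The densities of $\mathcal N(\sqrt r z,(1-r)I)$ and $\mathcal N(\sqrt r\tilde z,(1-r)I)$ with respect to $\gamma$ have $L^2(\gamma)$ inner product $M_r(z,\tilde z)$. Those of $\mathcal N(\theta,I)$ and $\mathcal N(\tilde\theta,I)$ have inner product $e^{\langle\theta,\tilde\theta\rangle}$. By Tonelli's theorem, $e^{Q_s(r;\theta)}$ is the squared $L^2(\gamma)$ norm of the density of $N$.

The right side of the lemma has the same interpretation for
$$N'=\big(\sqrt{r'}\,Z_{s'}+\sqrt{1-r'}\,g_1,\ \theta+g_2,\ \sqrt b\,\Delta+g_3\big).$$
Consider the linear map
$$(a_1,a_2,a_3)\mapsto\big(\sqrt{r/r'}\,a_1-\sqrt{r/b}\,a_3,\ a_2\big).$$
It sends the standard Gaussian measure to the standard Gaussian measure, since $r/r'+r/b=1$. It sends the law of $N'$ to the law of $N$, since $Z_{s'}-\Delta=Z_s$ and $(r/r')(1-r')+r/b=1-r$. The density of $N$ is thus a conditional expectation of the density of $N'$, and its $L^2$ norm is no larger. ∎

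**Lemma A.3 (Short steps).** *Fix $p$, $T$, $c_0$ and $r_0<1$. Uniformly over $0<h\le s\le\sqrt T$, $0\le c\le c_0$ and $0<r\le r_0$,*
$$Q_s\Big(r;\sqrt c\,\frac{Z_s-Z_{s-h}}h\Big)\le\Lambda(rs^2+c)+O(h).$$

*Proof.* Constants here may depend on the fixed quantities, including $d$. On $[0,\sqrt T]$, the vector field in (1.1) and its spatial derivative are bounded. Its time derivative at $z$ is at most $C(1+|z|)$. Hence the bounded vector $\bar\mu=(Z_s-Z_{s-h})/h$ satisfies $|\bar\mu-\mu_s|\le Ch(1+|Z_s|)$. It follows that
$$e^{Q_s(r;\sqrt c\bar\mu)}\le e^{Q_s(r;\sqrt c\mu_s)}+Ch\,\mathbb E\big[M_r(Z_s,\tilde Z_s)(1+|Z_s|+|\tilde Z_s|)\big].$$
The last expectation is uniformly bounded by (A.1). Conclude with Lemma A.1 and $\Lambda\ge0$. ∎

### A.2 Completing the Proof

Fix an integer $J$. For $0\le j\le J$, put
$$h=\frac{\sqrt T}J,\qquad s_j=jh,\qquad\kappa_j=1-\frac j{2J},\qquad r_j=\frac\rho{\kappa_j}.$$
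Then $r_j\le2\rho<1$, and $1/r_j-1/r_{j+1}=1/b$ with $b=2J\rho$. Let $\theta=\sqrt\lambda f_T$ and $\Delta_j=Z_{s_{j+1}}-Z_{s_j}$, and set
$$q_j=\kappa_j\,Q_{s_j}\big(r_j;\theta/\sqrt{\kappa_j}\big).$$

Apply Lemma A.2 from $s_j$ to $s_{j+1}$. Then apply Hölder's inequality, with conjugate exponents $\kappa_j/\kappa_{j+1}$ and $2J\kappa_j$, under the measure weighted by $M_{r_{j+1}}(Z_{s_{j+1}},\tilde Z_{s_{j+1}})$. This gives
$$q_j\le q_{j+1}+\frac1{2J}\,Q_{s_{j+1}}\big(r_{j+1};\sqrt{2J\kappa_jb}\,\Delta_j\big).$$
We have $2J\kappa_jbh^2\le4\rho T$ and $r_{j+1}s_{j+1}^2\le2\rho T$. By Lemma A.3, the last $Q$ is at most $\Lambda(6\rho T)+O(1/J)$.

Sum over $j$ and let $J\to\infty$, which removes the constants of Lemma A.3:
$$Q_0(\rho;\theta)\le\tfrac12Q_{\sqrt T}(2\rho;\sqrt2\,\theta)+\tfrac12\Lambda(6\rho T).$$
Lemma A.1 and the Cauchy–Schwarz inequality give
$$Q_{\sqrt T}(2\rho;\sqrt2\,\theta)\le\tfrac12\Lambda(4\rho T)+\tfrac12\Lambda_f(4\lambda).$$
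Finally, weighting by $M_\rho(Z_0,\tilde Z_0)$ makes the seeds $\rho$-correlated. Since $\mathbb Ef_T=0$, Jensen's inequality gives
$$Q_0(\rho;\theta)=\log\mathbb Ee^{\lambda\langle f_T,f_T'\rangle}\ge\lambda\operatorname{Stab}_\rho(f_T).$$
The last three displays imply (2.2). ∎

## B Proof of Theorem 3.1

Let $P$ be the law of $(W,W')$ on $[0,T]$. The density $R_t(x)=\frac{dp_{t,Y_t}}{dp}(x)$ satisfies, by Itô's formula,
$$dR_t(x)=R_t(x)\,\langle x-m_t,dW_t\rangle,$$
and likewise for the morph. Put $\zeta_t(x,x')=\langle x-m_t,\,x'-m'_t\rangle$. Since $d\langle W^i,W'^j\rangle_t=\rho\,\delta_{ij}\,dt$, we have
$$R_T(x)R'_T(x')=N_T(x,x')\exp\Big(\rho\int_0^T\zeta_t(x,x')\,dt\Big),\tag{B.1}$$
where $N$ is the stochastic exponential of $\int\langle x-m_t,dW_t\rangle+\int\langle x'-m'_t,dW'_t\rangle$. The integrands are bounded, so $\mathbb EN_T(x,x')=1$ for all $x,x'$.

Consider the probability measures with densities $R_TR'_T$ and $N_T$ with respect to $P\otimes p\otimes p$. The first is the joint law of the noises and $(X,X')$. The second has $(x,x')$-marginal $p\otimes p$. Relative entropy decreases when we pass to marginals, so (B.1) gives
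$$I(X;X')\le\rho\int_0^T\mathbb E\,\zeta_t(X,X')\,dt.$$

Both $m$ and $m'$ are martingales in the joint filtration. Together with the conditional independence of $X$ and $X'$, this gives
$$\mathbb E\,\zeta_t(X,X')=\mathbb E\langle m_T-m_t,\,m'_T-m'_t\rangle=S_T(\rho)-S_t(\rho).$$
Noise stability is nonnegative for $\rho\ge0$; see (D.1). This proves the first inequality in (3.1).

The Donsker–Varadhan inequality gives, for each centered bounded $f$,
$$\lambda\operatorname{Stab}_\rho(f_T)=\lambda\,\mathbb E\langle f(X),f(X')\rangle\le I(X;X')+\Lambda_f(\lambda).\tag{B.2}$$
With $f(X)=X$ and $\lambda=2\rho T$, we obtain
$$2\rho T\,S_T(\rho)\le\rho T\,S_T(\rho)+\Lambda(2\rho T).$$
This is the second inequality in (3.1). Substituting (3.1) into (B.2) proves (2.2). ∎

## C Two Estimates for Lipschitz Generators

We use two consequences of the Gaussian logarithmic Sobolev inequality [20, 21]. For an $\ell$-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ and $0\le c<1/(2\ell^2)$,
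$$\mathbb Ee^{\varphi-\mathbb E\varphi}\le\mathbb Ee^{|\nabla\varphi|^2},\qquad\mathbb Ee^{c\varphi^2}\le\exp\Big(\frac{c\,\mathbb E\varphi^2}{1-2c\ell^2}\Big).\tag{C.1}$$

**Lemma C.1.** *Let $H:\mathbb R^n\to\mathbb R^D$ be bounded and $L$-Lipschitz, with $\mathbb EH(v)=0$. Let $\varepsilon_H$ be the sum of the $\min(n,D)$ largest eigenvalues of its covariance $\Sigma_H$. For independent $v,\tilde v$ and $0\le\beta\le1/(2L^2)$,*
$$\log\mathbb Ee^{\beta\langle H(v),H(\tilde v)\rangle}\le2\beta^2L^2\varepsilon_H.$$

*Proof.* Fix $\tilde v$ and apply the first inequality of (C.1) in $v$. After averaging over $\tilde v$,
$$\mathbb Ee^{\beta\langle H(v),H(\tilde v)\rangle}\le\mathbb Ee^{\beta^2|\nabla H(v)^\top H(\tilde v)|^2}.$$
Now fix a point $v$ where $H$ is differentiable. The function $\varphi(\tilde v)=|\nabla H(v)^\top H(\tilde v)|$ is $L^2$-Lipschitz. The matrix $\nabla H(v)\nabla H(v)^\top$ has rank at most $n$ and norm at most $L^2$. Therefore
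$$\mathbb E\varphi^2=\operatorname{tr}\big(\nabla H(v)\nabla H(v)^\top\Sigma_H\big)\le L^2\varepsilon_H.$$
Apply the second inequality of (C.1) with $c=\beta^2$, noting that $2\beta^2L^4\le1/2$. ∎

**Lemma C.2.** *Under Assumption G, for either sampler and $0<t\le T$,*
$$1-\mathbb E|m_t|^2\le\frac{nL}{\sqrt t},\qquad\mathbb E|m_T-m_t|^2\le\frac{2nL}{\sqrt t}.$$

*Proof.* We first show that every coupling of $X\sim p$ with a standard Gaussian $B$ satisfies
$$\mathbb E\langle B,X\rangle\le nL.\tag{C.2}$$
The Sudakov–Fernique inequality, in the form of [22], says that of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. With $g\sim\mathcal N(0,I_n)$, it gives
$$\mathbb E\sup_v\Big\{\langle B,G(v)\rangle-\tfrac L2|v|^2\Big\}\le\mathbb E\sup_v\Big\{L\langle g,v\rangle-\tfrac L2|v|^2\Big\}=\frac{nL}2.$$
Extend the coupling by drawing $v$ from its conditional law given $G(v)=X$. Since $\mathbb E|v|^2=n$, (C.2) follows.

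Consider the ODE. Put $s=\sqrt t$, $u=\sqrt T$ and $\mu_s=m_{s^2}$. Given the trajectory, draw $X_s$ and $X_u$ independently from the posteriors at these two times. Then $Z_s-sX_s$ is standard Gaussian and $X_u\sim p$. By (C.2),
$$\mathbb E\langle Z_s-s\mu_s,\mu_u\rangle=\mathbb E\langle Z_s-sX_s,X_u\rangle\le nL.$$
We also have $\mathbb E\langle Z_u,\mu_u\rangle=u$, and $\mathbb E\langle\mu_r,\mu_u\rangle\le1$ for every $r$. Using $Z_u=Z_s+\int_s^u\mu_r\,dr$, we get
$$u\le s\,\mathbb E\langle\mu_s,\mu_u\rangle+nL+(u-s).$$
Thus $\mathbb E\langle\mu_s,\mu_u\rangle\ge1-nL/s$. This gives the second claim, and the case $u=s$ gives the first.

The first claim depends only on the law of $Y_t$, so it also holds for the SDE. There $m$ is a martingale, and $\mathbb E|m_T-m_t|^2\le1-\mathbb E|m_t|^2$. ∎

## D Proof of Theorems 2.2 and 3.2

Let $w_k(h)$ be the squared $L^2$ norm of the $k$-th Wiener chaos component of $h$. Then
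$$\operatorname{Stab}_\rho(h)=\sum_{k\ge1}\rho^kw_k(h).\tag{D.1}$$
Hence $\sqrt{\operatorname{Stab}_\rho}$ is a seminorm that vanishes on constants and is bounded by the $L^2$ norm. If $\sum_{k\ge1} w_k(h)\le1$ and $\rho,\rho_0\in(0,1)$, then
$$\operatorname{Stab}_\rho(h)\le\operatorname{Stab}_{\rho_0}(h)^a,\qquad a=\min\{1,\log\rho/\log\rho_0\}.\tag{D.2}$$
This follows from monotonicity when $\rho\le\rho_0$, and from Hölder's inequality when $\rho>\rho_0$.

### D.1 Part (a)

We have $\sum_kw_k(G)=1$ and $\sum_kk\,w_k(G)=\mathbb E\|\nabla G\|_F^2\le K$. Jensen's inequality in (D.1) gives $\operatorname{Stab}_\rho(G)\ge\rho^K$.

### D.2 Part (b)

Let $\Pi$ be the projector onto the top $\min(n,d)$ eigenvectors of $\Sigma$, and let $t_1=1/(16L^2)\le T$. Apply (3.1) with $\rho=1$, and then Lemma C.1. For $0<t\le t_1$ this gives
$$\mathbb E|m_t|^2\le\frac{\Lambda(2t)}t\le8tL^2\varepsilon\le\frac\varepsilon2.\tag{D.3}$$
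This concerns only the law of $Y_t$, so it holds for both samplers. Since $S_T(\rho)\ge\rho\,w_1(m_T)$, it suffices to bound $w_1(m_T)$ from below.

*The SDE.* We have $m_T=\int_0^TA_t\,dW_t$, where $A_t$ is the covariance of $p_{t,Y_t}$. Its first chaos component is $\int_0^T\mathbb EA_t\,dW_t$, and $\mathbb EA_t=\Sigma-\mathbb Em_tm_t^\top$. By (D.3), $\operatorname{tr}(\Pi\,\mathbb EA_t)\ge\varepsilon/2$ for $t\le t_1$. Hence
$$w_1(m_T)=\int_0^T\|\mathbb EA_t\|_F^2\,dt\ge t_1\frac{\varepsilon^2}{4n}=\frac{\varepsilon^2}{64K}.$$

*The ODE.* Put $u=\sqrt T$. We have $\mathbb E\langle\Pi Z_u,\mu_u\rangle=u\varepsilon$ and $\mathbb E|\Pi\mu_u|^2\le\varepsilon$. Therefore
$$\mathbb E\langle\Pi Z_0,\mu_u\rangle=\int_0^u\big(\varepsilon-\mathbb E\langle\Pi\mu_s,\Pi\mu_u\rangle\big)\,ds\ge\frac12\int_0^u\big(\varepsilon-\mathbb E|\Pi\mu_s|^2\big)\,ds.$$
The last integrand is nonnegative. By (D.3), it is at least $\varepsilon/2$ for $s\le1/(4L)$. Thus
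$$w_1(m_T)=\|\mathbb E\,m_TZ_0^\top\|_F^2\ge\frac1n\Big(\frac\varepsilon{16L}\Big)^2=\frac{\varepsilon^2}{256K}.$$

### D.3 Part (c)

Let $f=F-\mathbb EF(X)$ on the support of $p$. Then $f\circ G$ is bounded, centered and $L$-Lipschitz. Moreover,
$$\mathbb E|f(X)|^2=\tfrac12\mathbb E|F(X)-F(\tilde X)|^2\le1.$$
Choose
$$t=\frac\tau{L^2}\le T,\qquad\rho_0=\frac1{12\tau},\qquad\lambda=\frac{\sqrt\varepsilon}{8L^2}.$$
Then $6\rho_0t=1/(2L^2)$ and $4\lambda\le1/(2L^2)$. Lemma C.1, applied to $G$ and to $f\circ G$, gives
$$\Lambda(6\rho_0t)\le\frac\varepsilon{2L^2},\qquad\Lambda_f(4\lambda)\le32\lambda^2L^2=\frac\varepsilon{2L^2}.$$
Inequality (2.2) holds for both samplers and yields $\operatorname{Stab}_{\rho_0}(f_t)\le8\sqrt\varepsilon$. By (D.2),
$$\operatorname{Stab}_\rho(f_t)\le8\,\varepsilon^{a/2}.\tag{D.4}$$

It remains to pass from $t$ to $T$. Since $F$ is 1-Lipschitz, the $L^2$ distance between $F(m_t)-\mathbb EF(X)$ and $f_t$ is at most $(1-\mathbb E|m_t|^2)^{1/2}$. The $L^2$ distance between $F(m_T)$ and $F(m_t)$ is at most $(\mathbb E|m_T-m_t|^2)^{1/2}$. Lemma C.2 and $nL/\sqrt t=K/\sqrt\tau$ give
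$$\mathbb E\big|F(m_T)-\mathbb EF(X)-f_t\big|^2\le(1+\sqrt2)^2\frac K{\sqrt\tau}\le\frac{6K}{\sqrt\tau}.$$
By the seminorm property,
$$\operatorname{Stab}_\rho(F(m_T))\le2\operatorname{Stab}_\rho(f_t)+\frac{12K}{\sqrt\tau}.$$
With (D.4), this proves (2.3).

### D.4 The Criterion

Suppose that $K$ is bounded and $T/n\to\infty$. If $S_T(\rho)\to0$, part (b) forces $\varepsilon\to0$. If $\varepsilon\to0$, take the upper limit in (2.3) for fixed $\tau$, and then let $\tau\to\infty$. ∎

## E Proofs of the Corollaries

**Corollary 2.3.** For bounded data, the map $\Phi:Z_0\mapsto m_T$ is smooth and Lipschitz, and $\mathbf a=\nabla\Phi^\top g$. Differentiating its Hermite expansion gives
$$\mathbb E\langle\mathbf a,\mathbf a'\rangle=\sum_kk\rho^{k-1}w_k(m_T)=\partial_\rho S_T(\rho),\qquad\mathbb E|\mathbf a|^2=\partial_\rho S_T(1).$$
The function $S_T$ is nonnegative, nondecreasing and convex on $[0,1]$. For $\rho<r<1$, it follows that
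$$0\le\partial_\rho S_T(\rho)\le\frac{S_T(r)}{r-\rho},\qquad\partial_\rho S_T(1)\ge\frac{S_T(1)-S_T(r)}{1-r}.$$
Theorem 2.2 gives $S_T(r)\to0$, and Lemma C.2 gives $S_T(1)\to1$. Both limits follow, since $r$ can be taken arbitrarily close to one. For the generator, $\mathbb E|\nabla G^\top g|^2=\mathbb E\|\nabla G\|_F^2\le K$. ∎

**Corollary 5.1.** For $\varphi(x)=x^j$, the difference equals $\operatorname{Stab}_\rho(F(m_T)^{\otimes j})$. The map $F^{\otimes j}$ has Lipschitz constant at most $j\operatorname{Lip}(F)$. The difference therefore tends to zero by Theorems 2.2 and 3.2. Uniform polynomial approximation gives the general case. ∎

**Corollary 5.2(a).** Let $\delta=\rho^K/2$, and accept a pair when $\langle x,x'\rangle\ge\delta$. Markov's inequality and Lemma C.1 with $\beta=n/(2K)$ bound the false match rate by
$$\exp\big(-n(\delta-\varepsilon)/(2K)\big).$$
This is at most $e^{-cn}$ once $\varepsilon\le\delta/2$.

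For $\rho$-correlated $v,v'$, the score $\langle G(v),G(v')\rangle$ has mean at least $2\delta$ by Theorem 2.2(a). The covariance matrix of $(v,v')$ has norm at most 2. The Gaussian Poincaré inequality thus bounds the variance of the score by $4L^2=4K/n$. Chebyshev's inequality for each parent finishes the proof.

**Corollary 5.2(b).** Apply (D.4) with $F$ the identity and $\tau=TK/n$, so that $t=T$. This $\tau$ is at least one and bounded, so $a$ stays away from zero. By (3.1),
$$I(X;X')\le8T\varepsilon^{a/2}=o(n).$$
Data processing applied to the indicator of $\mathcal M$ gives
$$\mathbb P\big((X,X')\in\mathcal M\big)\le\frac{I(X;X')+\log2}{cn}\longrightarrow0.\qquad∎$$
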